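# Estimators that dominate the empirical distribution under Wasserstein loss of order $p>1$, with unbounded gains when $d>2p$

Claude

*Autonomous unpublished manuscript*

**Abstract** Smooth estimators of quantile functions and ROC curves, such as the Bayesian bootstrap mean, are usually justified by asymptotic equivalence to the empirical estimator under regularity conditions. We ask whether the empirical distribution can be improved without such conditions. The loss is the $p$th power of the Wasserstein distance $W_p$ on $\mathbb R^d$, $p>1$; for $d=1$, $W_p$ is the $L^p$ distance between quantile functions. In every dimension and for every sample size $n\ge3$, we construct an estimator with strictly smaller risk than the empirical distribution at every nondegenerate distribution with finite $p$th moment. This is impossible for $n\le2$. When $d>2p$, a second estimator keeps this property, and the ratio of its risk to the empirical risk tends to zero at every absolutely continuous distribution on the unit cube. No estimator has the latter property when $d\le2p$. The ratio can still be made to tend to zero at every positive Hölder density on the cube whenever $d\ge3$ and $d>p$.

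**Key words:** Admissibility; Bootstrap; Confidence ball; Empirical distribution; Quantile process; Stein phenomenon; Wasserstein distance.

## 1 Introduction

The receiver operating characteristic (ROC) curve of a diagnostic marker is determined by the distributions of the marker among controls and cases. It is commonly estimated by substituting the two empirical distributions. Gu, Ghosal and Roy (2008) proposed instead the Bayesian bootstrap (BB) mean, which is smooth and needs no bandwidth. Gu and Ghosal (2008) supported this proposal by strong approximation of the resampled quantile process: under conditions on the densities, the smooth and the empirical estimators agree to first order. Their argument leaves open whether smoothing can be strictly better, and whether it can be done safely when nothing is known about the population.

We study these questions for the marker distribution $F$ itself. For one marker, $\sqrt n\,W_p(\mathbb F_n,F)$ is the $L^p$ norm of the quantile process. The BB mean of the quantile function, a Bernstein polynomial (Hjort and Petrone, 2007), minimizes the posterior expectation of the loss $W_2^2$. Unlike the quantile process, $W_p$ remains available when several markers are recorded on each patient, and it then controls the ROC curves of Lipschitz combinations of the markers (Section 4.3). The closest earlier results are the following.

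- Cohen and Kuo (1985) proved that the empirical distribution function is admissible under integrated squared error. Meeden, Ghosh and Vardeman (1985) proved related results by the stepwise Bayes method.
- Brown (1988) and Yu (1989) studied invariant losses on the line. Yu proved that the empirical distribution function is inadmissible for $n\ge3$ among continuous distributions under the weighted Cramér–von Mises loss.
- The order of $W_p(\mathbb F_n,F)$ is well understood (Dudley, 1969; Fournier and Guillin, 2015; Weed and Bach, 2019). Over broad classes of distributions the empirical distribution attains the minimax rate (Singh and Póczos, 2018).
- Niles-Weed and Berthet (2022) obtained faster rates for smooth densities, and Deo and Randrianarisoa (2023) constructed adaptive Wasserstein confidence sets over smoothness classes. These results do not compare risks with that of $\mathbb F_n$ outside the classes.

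We first show that, for $p>1$ and $n\ge3$, the empirical distribution is dominated in every dimension, by a margin that is polynomial in $n$ and uniform in $F$ after scaling (Theorem 3.1). The estimator splits each observation into nearby points and puts a little mass at the sample mean. Splitting helps whenever optimal transport sends one atom to distant places. The main step shows that, for a bootstrap sample from any nondegenerate $n$-point set, this happens with probability at least $n^{-7}$.

We then use the polynomial margin to pay for the errors of a test. For $d\ge3$ and $d>p$, any estimator on the unit cube can be modified so that it dominates $\mathbb F_n$ over all distributions on $\mathbb R^d$ with finite $p$th moment, while essentially keeping its own risk on a large class of densities (Theorem 4.1). For $d>2p$ this class contains every density on the cube. The estimator of James and Stein (1961) has a large relative gain only near one point. Here the risk ratio tends to zero at every density on the cube and never exceeds one. The threshold $d>2p$ is sharp (Theorem 4.2).

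The constants in the constructions are not optimized and are far from practical values. We make no claim for $p=1$, or that the BB mean itself dominates.

## 2 Notation

Fix $p>1$ and $d\ge1$. Let $\mathcal P_p$ be the set of distributions on $\mathbb R^d$ with finite $p$th moment, and let $X_1,\dots,X_n\sim$ i.i.d. $F\in\mathcal P_p$. Write $\mathbb F_n$ for the empirical distribution, $\bar X$ for the sample mean, $s=\max_{i,j}|X_i-X_j|$ for the sample diameter, and $\sigma_F^p=E|X_1-EX_1|^p$. Let $B_L$ be the closed Euclidean ball of radius $L$ about $0$, and let $K=[0,1]^d$. Define

$$\mathcal T(\mu,\nu)=W_p^p(\mu,\nu)=\min_\pi\int|x-y|^p\,d\pi(x,y),\qquad \mathcal R(\hat F,F)=E\,\mathcal T(\hat F,F),$$

where $\pi$ ranges over couplings of $\mu$ and $\nu$. The function $\mathcal T$ is jointly convex under mixing of measures. An estimator *dominates* another if its risk $\mathcal R$ is nowhere larger and somewhere smaller on $\mathcal P_p$.

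For $h\ge0$, the *split* $\mu^{[h]}$ of $\mu$ is the law of $X+h\xi$, where $X\sim\mu$ and $\xi$ is independent and uniform on the vectors $\pm e_1,\dots,\pm e_d$. For a coupling $\pi$, put

$$I_L(\pi)=\iint 1\{x=x',\ y,y'\in B_L\}\,|y-y'|^p\,d\pi(x,y)\,d\pi(x',y').$$

This measures how far apart $\pi$ sends the mass of a single atom.

Set $q=\min(p,2)$, $\gamma=(1+q)/2$ and $\kappa=\min(p-1,1/p)$. Note that $\gamma-1=q-\gamma>0$. The letters $C,c$ denote positive constants that depend only on $p,d$ and may change from line to line. For $n\ge3$, any such constant lies between two fixed powers of $n$.

## 3 Domination in every dimension

**Theorem 3.1 (Domination with a polynomial margin)** Let $p>1$ and $d\ge1$. There are $a_1,a_2,A>0$, depending only on $p,d$, with the following property. Put $\varepsilon_i=n^{-a_i}$, $w_1=\varepsilon_2^\gamma$, $w_0=w_1\varepsilon_1^\gamma$, and

$$\mathbb S_n=(1-w_0-w_1)\,\mathbb F_n^{[\varepsilon_2s]}+w_1\,\mathbb F_n^{[\varepsilon_1s]}+w_0\,\delta_{\bar X}.$$

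Then for every $n\ge3$ and every $F\in\mathcal P_p$,

$$\mathcal R(\mathbb S_n,F)\le\mathcal R(\mathbb F_n,F)-n^{-A}\sigma_F^p.\tag{1}$$

For $n\le2$, no estimator dominates $\mathbb F_n$.

The proof uses four lemmas, which are proved in Section 5.

**Lemma 3.1 (Splitting)** For $\mu,\nu\in\mathcal P_p$,

$$\mathcal T(\mu,\nu)-\mathcal T(\mu^{[h]},\nu)\ge-Ch^q\{W_p(\mu,\nu)+h\}^{p-q}.\tag{2}$$

If $\mu$ is supported in $B_L$, $\int|y|^pd\nu\le L^p$ and $h\le L$, then for any optimal coupling $\pi$ of $\mu$ and $\nu$,

$$\mathcal T(\mu,\nu)-\mathcal T(\mu^{[h]},\nu)\ge chL^{-1}I_L(\pi)-Ch^qL^{p-q}.\tag{3}$$

**Lemma 3.2 (Continuity)** Let $\tilde{\mathcal T}(\mu,\nu)=\mathcal T(\mu,\nu)-\int|y|^pd\nu$. Suppose that $\mu,\mu'$ are supported in $B_L$, that $\nu,\nu'$ have $p$th moments at most $L^p$, and that $W_1(\mu,\mu')\le\eta$ and $W_1(\nu,\nu')\le\eta$. Then

$$|\tilde{\mathcal T}(\mu,\nu)-\tilde{\mathcal T}(\mu',\nu')|\le CL^{p-\kappa}\eta^\kappa.$$

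**Lemma 3.3 (Ties in a bootstrap sample)** Let $n\ge3$, let $y_1,\dots,y_n\in B_L$ have diameter $\Delta>0$, and let $\nu=n^{-1}\sum_a\delta_{y_a}$. Let $\mu=n^{-1}\sum_i\delta_{y_{J_i}}$, where $J_1,\dots,J_n$ are i.i.d. uniform on $\{1,\dots,n\}$. With probability at least $n^{-7}$, the support of $\mu$ has diameter at least $\Delta/n$ and some optimal coupling $\pi$ of $\mu$ and $\nu$ satisfies $I_L(\pi)\ge n^{-2}(\Delta/n)^p$.

**Lemma 3.4 (Rare large values)** If $EX_1=0$, $\sigma_F=1$ and $\lambda=E|X_1|$, then

$$\mathcal R(\mathbb F_n,F)-\mathcal R(\delta_{\bar X},F)\ge1-n^{1-p}-Cn\lambda.$$

**Proof of Theorem 3.1:**

Let $n\ge3$. Both sides of (1) vanish when $F$ is a point mass. Otherwise, by equivariance, we may assume $EX_1=0$ and $\sigma_F=1$. For $0<\varepsilon\le1$ define

$$g(\varepsilon)=\mathcal T(\mathbb F_n,F)-\mathcal T(\mathbb F_n^{[\varepsilon s]},F),\qquad G(\varepsilon)=Eg(\varepsilon),\qquad G_0=\mathcal R(\mathbb F_n,F)-\mathcal R(\delta_{\bar X},F).$$

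By (2), $g(\varepsilon)\ge-C\varepsilon^q\{\mathcal T(\mathbb F_n,F)+s^p\}$. Also $Es^p\le2^pn$, and the risks of $\mathbb F_n$ and $\delta_{\bar X}$ are at most $2^p$. Hence

$$E\max\{-g(\varepsilon),0\}\le Cn\varepsilon^q,\qquad G_0\ge-2^p.\tag{4}$$

Let $\lambda=E|X_1|$, and let $\rho$ be the infimum of $W_1(F,\nu)$ over all measures $\nu=n^{-1}\sum_{a=1}^n\delta_{y_a}$. Put $\lambda_0=c_1/n$ for a small constant $c_1$, and $\rho_0=n^{-b}$ for a large $b$ chosen in Step 4. There are three cases.

**1. The case $\lambda\le\lambda_0$.** If $c_1$ is small enough, Lemma 3.4 gives $G_0\ge(1-3^{1-p})/2$.

**2. The case $\lambda>\lambda_0$, $\rho\le\rho_0$.** Put $\eta=4n^8\rho_0$, and take $b$ so large that $\eta\le\lambda_0/(8n)$. Choose $\nu=n^{-1}\sum_a\delta_{y_a}$ with $W_1(F,\nu)\le2\rho_0$. Then $|y_a|\le n\int|y|\,d\nu\le2n$. The diameter of the points $y_a$ satisfies

$$\Delta\ge E|X_1-X_2|-4\rho_0\ge\lambda_0/2.$$

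Construct i.i.d. pairs $(X_i,J_i)$, with $J_i$ uniform, such that $E|X_i-y_{J_i}|\le2\rho_0$. By Markov's inequality, $\max_i|X_i-y_{J_i}|\le\eta$ except with probability $n^{-7}/2$. So this bound and the event of Lemma 3.3 hold together with probability at least $n^{-7}/2$. When they do, $\lambda_0/(4n)\le s\le6n$.

On this event take $L=9n$ and $h=\varepsilon s$. By (3),

$$\mathcal T(\mu,\nu)-\mathcal T(\mu^{[h]},\nu)\ge n^{-C}\varepsilon-n^C\varepsilon^q.$$

The distances $W_1(\mathbb F_n,\mu)$, $W_1(\mathbb F_n^{[h]},\mu^{[h]})$ and $W_1(F,\nu)$ are at most $\eta$. Two applications of Lemma 3.2 show that $g(\varepsilon)$ differs from the left side of the last display by at most $n^C\eta^\kappa$. Using (4) off the event, we obtain

$$G(\varepsilon)\ge n^{-C}\varepsilon-n^C(\varepsilon^q+\rho_0^\kappa),\tag{5}$$

where $C$ does not depend on $b$.

**3. The case $\lambda>\lambda_0$, $\rho>\rho_0$.** Fix the sample, and write an optimal coupling of $\mathbb F_n$ and $F$ as $\pi=n^{-1}\sum_i\delta_{X_i}\otimes F_i$. Let $Y_i,Y_i'\sim F_i$ be independent. Since $F=n^{-1}\sum_iF_i$,

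$$\rho_0\le EW_1\Big(F,\,n^{-1}\sum_i\delta_{Y_i'}\Big)\le n^{-1}\sum_iE|Y_i-Y_i'|.$$

Pairs with $\max(|Y_i|,|Y_i'|)>L$ contribute at most $4\int_{|y|>L}|y|\,dF\le4L^{1-p}$ to the right side. If $4L^{1-p}\le\rho_0/2$, Jensen's inequality therefore gives $I_L(\pi)\ge n^{-1}(\rho_0/2)^p$, for every sample.

Since $E|X_1-X_2|\ge\lambda_0$ and $E|X_1-X_2|^p\le2^p$, Hölder's inequality gives

$$P(s\ge\lambda_0/2)\ge(\lambda_0/4)^{p/(p-1)}.$$

Also $P(\max_i|X_i|>L/2)\le n(2/L)^p$. Take $L$ to be a sufficiently large power of $n$. Then, with probability at least $n^{-C}$, the sample lies in $B_{L/2}$ and $\lambda_0/2\le s\le L$. By (3) and (4),

$$G(\varepsilon)\ge n^{-C_2}\varepsilon-n^{C_2}\varepsilon^q,\tag{6}$$

where $C_2$ depends on $p,d,b$.

**4. Choice of constants.** By convexity,

$$\mathcal R(\mathbb F_n,F)-\mathcal R(\mathbb S_n,F)\ge(1-w_0-w_1)G(\varepsilon_2)+\varepsilon_2^\gamma\,\Gamma,\qquad\Gamma=G(\varepsilon_1)+\varepsilon_1^\gamma G_0.\tag{7}$$

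Choose $C_1$, depending only on $p,d$, such that

- $G(\varepsilon)\ge-n^{C_1}\varepsilon^q$ and $G_0\ge-n^{C_1}$ in all cases;
- $G_0\ge n^{-C_1}$ in Case 1;
- (5) holds with $C=C_1$ in Case 2.

Choose $a_1$ so that $\varepsilon_1^{\gamma-1}\le n^{-2C_1}/8$. Then choose $b$ as required in Step 2 and so that $\rho_0^\kappa\le\varepsilon_1^q$. This gives $\Gamma\ge\varepsilon_1^\gamma n^{-C_1}/2$ in Case 1 and $\Gamma\ge\varepsilon_1n^{-C_1}/2$ in Case 2. In these two cases the right side of (7) is at least

$$\varepsilon_2^\gamma\big(\varepsilon_1^\gamma n^{-C_1}/2-n^{C_1}\varepsilon_2^{\gamma-1}\big).$$

In Case 3 we have $\Gamma\ge-2n^{C_1}$. For large $a_2$, (6) shows that the right side of (7) is at least

$$\tfrac12\big(n^{-C_2}\varepsilon_2-n^{C_2}\varepsilon_2^q\big)-2n^{C_1}\varepsilon_2^\gamma.$$

For a sufficiently large $a_2$, both expressions exceed a fixed negative power of $n$. This proves (1).

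**5. The case $n\le2$.** We use the stepwise argument of Meeden, Ghosh and Vardeman (1985). Suppose that $\hat F$ has risk nowhere larger than that of $\mathbb F_n$. Taking $F=\delta_x$ shows that $\hat F=\mathbb F_n$ on constant samples. This settles $n=1$. For $n=2$, take $F=(\delta_x+\delta_y)/2$. The loss of $\mathbb F_n$ is zero on the samples $(x,y)$ and $(y,x)$, so $\hat F=\mathbb F_n$ there also. $\square$

## 4 Domination with unbounded gains

### 4.1 Making an arbitrary estimator safe

In this subsection $p>1$, $d\ge3$ and $d>p$. Define a class $\mathcal F$ as follows.

- If $d>2p$, $\mathcal F$ consists of all absolutely continuous distributions on $K$.
- If $d\le2p$, $\mathcal F$ consists of the distributions on $K$ with a strictly positive density that is Hölder continuous of some order.

**Theorem 4.1 (Domination with unbounded gains)** Let $p>1$, $d\ge3$ and $d>p$. Let $T_n$ be any estimators that map samples in $K$ to distributions on $K$. There are estimators $\mathbb D_n$ such that:

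(a) for every $n\ge3$ and every $F\in\mathcal P_p$,
$$\mathcal R(\mathbb D_n,F)\le\mathcal R(\mathbb F_n,F)-\tfrac12n^{-A}\sigma_F^p;$$

(b) for every $F\in\mathcal F$,
$$\mathcal R(\mathbb D_n,F)\le(1+o(1))\,\mathcal R(T_n,F)+O(n^{-1}\log^2n);$$

(c) if $T_n$ is the histogram $\mathbb H_n$ of Lemma 4.1, then for every $F\in\mathcal F$,
$$\mathcal R(\mathbb D_n,F)/\mathcal R(\mathbb F_n,F)\to0.$$

Put $t=\log^2n$. The proof requires two lemmas, whose proofs are deferred to Section 5. The first gives a confidence ball that is valid for all distributions on $K$ and is small on $\mathcal F$.

**Lemma 4.1 (A confidence ball)** There are a histogram $\mathbb H_n$ on $K$ and a radius $\hat r_n\in(0,\infty]$, both computed from the sample, with the following property. For every distribution $F$ on $K$, outside an event of probability at most $n^Ce^{-ct}$:

(i) $W_p(\mathbb H_n,F)\le\hat r_n$;

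(ii) if $F\in\mathcal F$, then $\hat r_n\le r_n(F)$ for a nonrandom sequence $r_n(F)=o(n^{-1/d})$.

The second lemma protects against mass outside $K$ that the sample has missed. Let $F_K$ be the image of $F$ under the nearest point projection onto $K$. Let $K'=[-1,2]^d$ and $M_F=\int\operatorname{dist}(y,K')^p\,dF(y)$.

**Lemma 4.2 (Unseen mass)** Let $F\in\mathcal P_p$ and $F(K^c)\le w\le1/(2d)$. For a distribution $T$ on $K$, put

$$T^+=(1-2dw)T+w\sum_{k=1}^d(\delta_{4de_k}+\delta_{-4de_k}).$$

There is $C_0=C_0(p,d)$ such that, for every distribution $S$ on $K'$,

$$\mathcal T(S,F)\ge\mathcal T(S,F_K)+M_F-C_0w,\qquad\mathcal T(T^+,F)\le\mathcal T(T,F_K)+M_F+C_0w.$$

**Proof of Theorem 4.1:**

**1. Definition of $\mathbb D_n$.** Put $w=t/n$ and $v_n=(2C_0w)^{1/p}$. Let $\mathcal A$ be the event that the following three conditions hold:

- all observations lie in $K$;
- there are distinct indices $i,j,k,l$ with $|X_i-X_j|\ge1/n$ and $|X_k-X_l|\ge1/n$;
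- $W_p(\mathbb S_n,\mathbb H_n)\ge2\hat r_n+W_p(T_n,\mathbb H_n)+v_n$.

For $n\ge n_0(p,d)$, let $\mathbb D_n=T_n^+$ on $\mathcal A$ and $\mathbb D_n=\mathbb S_n$ otherwise. For $n<n_0$, let $\mathbb D_n=\mathbb S_n$. We take $n_0\ge4$ so large that $2dw\le1$ and that $\mathbb S_n$ is supported in $K'$ whenever the sample lies in $K$.

**2. Proof of (a).** By (1) we may assume $n\ge n_0$. Let $\mathcal B$ be the part of $\mathcal A$ on which $F(K^c)>w$ or $W_p(\mathbb H_n,F_K)>\hat r_n$. If $F(K^c)>w$, then $P(\mathcal A)\le e^{-t}$. On $\mathcal A$ the sample equals its projection onto $K$, and the projected sample is drawn from $F_K$. Hence Lemma 4.1 gives

$$P(\mathcal B)\le\beta_n:=n^Ce^{-ct}.$$

On $\mathcal A\setminus\mathcal B$, the triangle inequality gives

$$W_p(\mathbb S_n,F_K)\ge\hat r_n+W_p(T_n,\mathbb H_n)+v_n\ge W_p(T_n,F_K)+v_n.$$

Thus $\mathcal T(\mathbb S_n,F_K)\ge\mathcal T(T_n,F_K)+2C_0w$, and Lemma 4.2 yields $\mathcal T(T_n^+,F)\le\mathcal T(\mathbb S_n,F)$. Since $T_n^+$ is supported in a fixed ball,

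$$\mathcal R(\mathbb D_n,F)-\mathcal R(\mathbb S_n,F)\le C(1+E|X_1|^p)\,P(\mathcal B).\tag{8}$$

We combine three bounds on $P(\mathcal B)$. The first condition in $\mathcal A$ gives $P(\mathcal B)^{1/4}\le F(K)$. The second condition and Markov's inequality give $P(\mathcal B)^{1/2}\le\min(1,Cn^{2+p}\sigma_F^p)$. Finally, $P(\mathcal B)^{1/4}\le\beta_n^{1/4}$.

For $x\in K$ we have $|EX_1|\le\sqrt d+|x-EX_1|$. Integrating the $p$th power over $K$ shows that

$$F(K)(1+E|X_1|^p)\le C(1+\sigma_F^p).$$

The right side of (8) is therefore at most $Cn^{2+p}\beta_n^{1/4}\sigma_F^p$. As $\beta_n$ decays faster than every power of $n$, this is at most $\frac12n^{-A}\sigma_F^p$ when $n_0$ is large enough. Now (a) follows from (1).

**3. Proof of (b).** Let $F\in\mathcal F$. By absolute continuity there is $c_F>0$ such that any $N$ balls of radius $c_FN^{-1/d}$ have total $F$-mass at most $1/2$. Both $\mathbb F_n$ and $\mathbb S_n$ have at most $4dn+1$ atoms. So, for every sample,

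$$\min\{W_p(\mathbb F_n,F),\,W_p(\mathbb S_n,F)\}\ge c_F'\,n^{-1/d}.\tag{9}$$

For large $n$, $P(|X_1-X_2|\ge1/n)\ge1/2$. By considering disjoint pairs, the second condition in $\mathcal A$ fails with exponentially small probability. All losses are bounded, so we may restrict attention to samples for which this condition and both conclusions of Lemma 4.1 hold.

If $\mathcal A$ occurs, Lemma 4.2 gives $\mathcal T(\mathbb D_n,F)\le\mathcal T(T_n,F)+C_0w$. Otherwise the third condition fails, and

$$W_p(\mathbb S_n,F)\le W_p(T_n,F)+4r_n(F)+v_n.$$

Since $d>p$, we have $4r_n(F)+v_n=o(n^{-1/d})$. By (9), $W_p(\mathbb S_n,F)\le(1+o(1))W_p(T_n,F)$, with a nonrandom $o(1)$. Taking expectations proves (b).

**4. Proof of (c).** Lemma 4.1 gives $\mathcal R(\mathbb H_n,F)=o(n^{-p/d})$. Also $n^{-1}\log^2n=o(n^{-p/d})$. The claim follows from (b) and (9). $\square$

### 4.2 The critical dimension

**Theorem 4.2 (Sharpness of $d>2p$)** Let $p>1$ and $d\le2p$. No sequence of estimators $T_n$ satisfies $\mathcal R(T_n,F)/\mathcal R(\mathbb F_n,F)\to0$ for every absolutely continuous $F$ on $K$.

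**Proof of Theorem 4.2:**

Let $U_0$ and $U_1$ be uniform on $[0,1/3]^d$ and $[2/3,1]^d$, and let $F_\theta=(1-\theta)U_0+\theta U_1$.

**1.** We have $\mathcal R(\mathbb F_n,F_\theta)\le Cn^{-1/2}$. For $d<2p$ this follows from Theorem A of the Appendix, since $E\|\mathbb F_n-F_\theta\|_i\le(2^{id}/n)^{1/2}$.

For $d=2p$ we have $d\ge3$. Let $\hat\theta$ be the proportion of observations in the second cube. Conditioning on $\hat\theta$, convexity and Theorem E give $E\mathcal T(\mathbb F_n,F_{\hat\theta})\le Cn^{-1/2}$. Also $\mathcal T(F_{\hat\theta},F_\theta)\le C|\hat\theta-\theta|$, so the triangle inequality gives the bound.

**2.** Let $\tilde\theta=T_n(\{x:x_1>1/2\})$. Then $\mathcal T(T_n,F_\theta)\ge6^{-p}|\tilde\theta-\theta|$. If the risk ratio tended to zero for every $\theta$, then

$$\alpha_n(\theta)=P_\theta\big(|\tilde\theta-\theta|\ge\tfrac12n^{-1/2}\big)$$

would tend to zero pointwise, and so would $\int_0^1\alpha_n(\theta)\,d\theta$. For $\theta\in[1/4,1/2]$ and large $n$, the Hellinger affinity of the sample laws under $\theta$ and $\theta+n^{-1/2}$ is bounded away from zero. Hence $\alpha_n(\theta)+\alpha_n(\theta+n^{-1/2})\ge c$ on that interval, a contradiction. $\square$

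### 4.3 Implications for quantile functions and ROC curves

**Result 1** Take $d=1$ in Theorem 3.1. For every $p>1$ and $n\ge3$, the sample quantile function is inadmissible on $\mathcal P_p$ under the loss $\int_0^1|\hat Q-F^{-1}|^p$. The ROC curve $\bar G(F^{-1}(1-\cdot))$ is almost everywhere the quantile function of $\bar G(X_1)$, where $\bar G$ is the survival function among cases. So, when $G$ is known, applying $\mathbb S_n$ to the values $\bar G(X_i)$ strictly improves the empirical ROC curve in this loss, unless the true curve is constant on $(0,1)$.

**Result 2** Let $\phi$ be a 1-Lipschitz score combining $d$ markers, and suppose that $\phi(X_1)$ has a density bounded by $M$. For any estimate $\hat F$, an optimal coupling and Markov's inequality give

$$\sup_z|\hat F(\phi>z)-F(\phi>z)|\le\inf_{r>0}\{Mr+r^{-p}\mathcal T(\hat F,F)\}\le2\{MW_p(\hat F,F)\}^{p/(p+1)}.$$

The same holds among cases. The two Wasserstein errors thus bound both coordinates of the plug-in ROC curve, simultaneously over all such scores, including scores fitted to the data. Our domination results concern the Wasserstein risk in this bound, not the ROC error itself.

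**Remark 1:** For $p=2$, Theorem 4.1(c) covers every density on $K$ when $d\ge5$, and every positive Hölder density when $d=3$ or $4$. The convergence is pointwise in $F$, so there is no conflict with the minimax results quoted in Section 1.

**Remark 2:** In Theorem 4.1(b), $T_n$ may be a wavelet estimator, a nonparametric Bayes estimator or a trained generative model. Like Hodges' estimator, $\mathbb D_n$ switches between two rules on the basis of a test. Unlike Hodges' estimator, it is never worse than the rule it replaces, because the margin in (1) exceeds the cost of a wrong switch.

## 5 Proof of the Lemmas

### 5.1 Proof of Lemma 3.1

Fix $k$, write $x^\pm=x\pm he_k$, and let $\pi$ be optimal. Draw $(x,y)$ and $(x',y')$ independently from $\pi$. Transport mass $1/4$ from each of $x^+,x^-,x'^+,x'^-$ so that $y$ and $y'$ each receive $1/2$. Any such rule, averaged over the draws and over $k$, couples $\mu^{[h]}$ with $\nu$.

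The default rule sends $x^\pm$ to $y$ and $x'^\pm$ to $y'$. By Theorem F,

$$\tfrac12\big(|x^+-y|^p+|x^--y|^p\big)-|x-y|^p\le Ch^q(|x-y|+h)^{p-q}.$$

Integrating and using Jensen's and Minkowski's inequalities proves (2).

Now suppose that $x=x'$ and $y,y'\in B_L$. We may instead send both copies of $x^+$ to one of $y,y'$ and both copies of $x^-$ to the other. Let $\psi(z)=|z-y|^p-|z-y'|^p$. Compared with the default, the better of these two choices saves

$$\tfrac14|\psi(x^+)-\psi(x^-)|\ge\tfrac h2|\partial_k\psi(x)|-Ch^qL^{p-q}.$$

By Theorem F, $\sum_k|\partial_k\psi(x)|\ge|\nabla\psi(x)|\ge c|y-y'|^p/L$. Average over $k$ and the draws. Since $W_p(\mu,\nu)\le2L$, this proves (3). $\square$

### 5.2 Proof of Lemma 3.2

By scaling, take $L=1$. The quantity $\tilde{\mathcal T}$ is the optimal transport cost for

$$\tilde c(x,y)=|x-y|^p-|y|^p=\int_0^1\langle J(\theta x-y),x\rangle\,d\theta,$$

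where $J$ is as in Theorem F. Put $M=1+|y|+|y'|$. For $x,x'\in B_1$, Theorem F and $\kappa\le q-1$ give

$$|\tilde c(x,y)-\tilde c(x',y')|\le C\big(|x-x'|^\kappa+|y-y'|^\kappa\big)M^{p-1}.$$

Glue an optimal coupling of $(\mu,\nu)$ to $W_1$-optimal couplings of $(\mu,\mu')$ and $(\nu,\nu')$. Since $(p-1)/(1-\kappa)\le p$, Hölder's inequality bounds the expectation of the right side by $C\eta^\kappa$. Thus $\tilde{\mathcal T}(\mu',\nu')\le\tilde{\mathcal T}(\mu,\nu)+C\eta^\kappa$. The reverse inequality follows by symmetry. $\square$

### 5.3 Proof of Lemma 3.3

Project the points onto the direction of a diameter and cut at the largest gap. This divides the labels into two nonempty sets $\Lambda_0,\Lambda_1$, called sides, whose points are at distance at least $\Delta/n$ from each other.

Let $k=(k_1,\dots,k_n)$ be the vector of bootstrap counts. Regard each label as a source with supply $k_a$ and as a target with demand one. An optimal coupling can be taken to assign each target to one source. Perturb the $n^2$ costs slightly, so that for every $k$ the optimal assignment is unique and is still optimal for the original costs.

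Call $k$ *mixed* if some source serves targets on both sides. A mixed $k$ gives $I_L(\pi)\ge n^{-2}(\Delta/n)^p$. A *move from $b$ to $a$* lowers $k_b$ by one and raises $k_a$ by one.

**1. Effect of one move.** Let $k'$ arise from $k$ by a move from $b$ to $a$. For each target whose source changes, draw an arrow from its old source to its new source. In-degree minus out-degree equals $1$ at $a$, $-1$ at $b$, and $0$ elsewhere.

There is no directed cycle. Otherwise we could apply the reassignments on the cycle to the plan for $k$, and undo them in the plan for $k'$. Both new plans would be feasible, and their costs would change by opposite amounts. By uniqueness both changes would be strictly positive, which is impossible.

The arrows therefore form one simple path from $b$ to $a$. So $a$ loses no target, and every other source loses at most one.

**2. Every $k$ is at most one move from a mixed vector.** Suppose that neither $k$ nor any vector one move from $k$ is mixed. Under $k$, choose a source $a$ serving $\Lambda_0$ and a source $b$ serving $\Lambda_1$. Let $k'$ arise by a move from $b$ to $a$.

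By Step 1, $a$ still serves $\Lambda_0$ under $k'$. The sources that served $\Lambda_0$ under $k$ now have total supply $|\Lambda_0|+1$. Hence one of them, say $f\notin\{a,b\}$, serves $\Lambda_1$ under $k'$.

Apply a move from $a$ to $f$ to both $k$ and $k'$, obtaining $\tilde k$ and $\tilde k'$. Each is one move from $k$, so neither is mixed. By Step 1, $f$ loses no target in these moves. It therefore serves only $\Lambda_0$ under $\tilde k$ and only $\Lambda_1$ under $\tilde k'$.

However, $\tilde k'$ arises from $\tilde k$ by a move from $b$ to $a$, and $f$ has at least two targets under $\tilde k$. By Step 1 it keeps one of them, a contradiction.

**3. Probability.** Let $n\ge4$, and fix $a_0\in\Lambda_0$ and $b_0\in\Lambda_1$. With probability at least $n^{-4}$, both $k_{a_0}$ and $k_{b_0}$ are at least two. To each such $k$, Step 2 associates a mixed vector $k^*$ in which both counts are positive. The corresponding measure $\mu$ has diameter at least $\Delta/n$. One move reduces a multinomial probability by a factor of at most $n$, and each $k^*$ comes from at most $n^2$ vectors $k$. The total probability of these $k^*$ is thus at least $n^{-7}$.

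For $n=3$, one side is a single label $b$. Take $a$ on the other side, and let $k_b=2$ and $k_a=1$. This vector has probability $1/9$. If it were not mixed, source $b$ would serve target $a$ and source $a$ would serve target $b$. Exchanging these two assignments would lower the cost. So it is mixed. $\square$

### 5.4 Proof of Lemma 3.4

For vectors $a,b$, the mean value theorem, applied about the longer of the two, gives

$$\big||a+b|^p-|a|^p-|b|^p\big|\le C\big(|a||b|^{p-1}+|a|^{p-1}|b|\big).\tag{10}$$

Every coupling of $\mathbb F_n$ and $F$ is bounded above by the measure $\sum_i\delta_{X_i}\otimes F$. Since $E|X_1|^{p-1}\le1$, (10) gives

$$\mathcal R(\mathbb F_n,F)\ge2-Cn\lambda.$$

Applying (10) successively to the partial sums of the $X_i$ gives

$$E|X_1+\dots+X_n|^p\le n+Cn(n+n^{p-1})\lambda,$$

so $E|\bar X|^p\le n^{1-p}+Cn\lambda$. Apply (10) once more, to $\bar X$ and an independent observation. This yields $\mathcal R(\delta_{\bar X},F)\le1+n^{1-p}+Cn\lambda$. $\square$

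### 5.5 Proof of Lemma 4.1

Let $\mathcal Q_j$ be the partition of $K$ into dyadic cubes of side $2^{-j}$, and let $\|\mu\|_j=\sum_{Q\in\mathcal Q_j}|\mu(Q)|$. Let $\mu^{(j)}$ spread the mass $\mu(Q)$ uniformly over each $Q\in\mathcal Q_j$. Put $u=(t/n)^{1/2}$, and consider all levels $1\le j\le l\le\log_2n$.

Each probability statement below fails with probability at most $n^Ce^{-ct}$, also after a union bound over levels and cubes. We bound the two terms in

$$W_p(\mathbb F_n^{(j)},F)\le W_p(\mathbb F_n^{(j)},F^{(j)})+W_p(F^{(j)},F).$$

**1. The first term, when $d>2p$.** By Theorem A, its $p$th power is at most $C\sum_{i\le j}2^{-ip}\|\mathbb F_n-F\|_i$. This sum has mean at most $C2^{j(d/2-p)}n^{-1/2}$. Changing one observation changes it by at most $C/n$. By Theorem B, the first term is at most

$$r_j'=C\big(2^{j(d/2-p)}n^{-1/2}+u\big)^{1/p}.$$

Set $r_j'=\infty$ if $d\le2p$.

**2. The first term, when the histogram is bounded above and below.** Suppose that $t2^{jd}\le n$ and that the density of $\mathbb F_n^{(j)}$ lies in $[1/\log n,\log n]$ on $K$. Let $D_i$ be the density of $\mathbb F_n^{(i)}-F^{(i)}$. By Theorem C,

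$$\|D_i\|_\infty\le C(t2^{id}\log n/n)^{1/2},\qquad i\le j.$$

We have $D_j=\sum_{i=1}^j(D_i-D_{i-1})$, and the $i$th summand integrates to zero on each cube of $\mathcal Q_{i-1}$.

A bounded function $g$ with zero integral on a cube of side $\ell$ is the divergence of a field of size at most $C\ell\|g\|_\infty$ with no flux through the boundary. Indeed, let $g_k$ be the average of $g$ over the first $k$ coordinates. Take as $k$th component the indefinite integral of $g_{k-1}-g_k$ in the $k$th coordinate. It vanishes on both faces normal to $e_k$.

Summing these fields and using $d\ge3$, we obtain $D_j=\operatorname{div}V$ with $V$ supported in $K$ and

$$\|V\|_\infty\le C(t\log n/n)^{1/2}\,2^{j(d/2-1)}.$$

The measure $(1-\theta)\mathbb F_n^{(j)}+\theta F^{(j)}$ has a density $m_\theta\ge(1-\theta)/\log n$ on $K$. It solves the continuity equation with velocity $V/m_\theta$. By Theorem D, the first term is at most

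$$\|V\|_\infty\int_0^1\Big(\frac{\log n}{1-\theta}\Big)^{1-1/p}d\theta\le r_j'':=C(\log n)^3\,2^{j(d/2-1)}n^{-1/2}.$$

Set $r_j''=\infty$ if the two conditions of this step fail. Both conditions can be checked from the data.

**3. The second term.** Let $\tau=\|F-F^{(j)}\|_l$. The measures $F^{(j)}$ and $F^{(l)}$ give equal mass to each cube of $\mathcal Q_j$, and $W_p(F^{(l)},F)\le\sqrt d\,2^{-l}$. Hence

$$\mathcal T(F^{(j)},F)\le C(2^{-jp}\tau+2^{-lp}).\tag{11}$$

We bound $\tau$ from the data. Estimating a squared error from split samples is a standard device for confidence balls (Robins and van der Vaart, 2006). We apply it to occupancy indicators, so that no bound on a density is needed.

Let $m=\lfloor n/2\rfloor$. For $Q\in\mathcal Q_l$, let $Z_Q$ and $Z_Q'$ indicate whether $Q$ is occupied by the first and by the second group of $m$ observations. Their common mean is $\varphi_Q=\varphi(F(Q))$, where $\varphi(x)=1-(1-x)^m\le mx$. A bar denotes averaging over the cubes of $\mathcal Q_l$ inside the same cube of $\mathcal Q_j$. Put

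$$U=\sum_Q\Big(F(Q)-\frac{\varphi_Q}m\Big),\qquad \Omega=\frac1m\sum_Q(\varphi_Q-\bar\varphi_Q)^2.$$

The terms of $U$ are nonnegative, so the Cauchy–Schwarz inequality gives

$$\tau\le(2^{ld}\Omega/m)^{1/2}+2U.$$

The statistics

$$\hat U=1-\frac1m\sum_QZ_Q,\qquad\hat\Omega=\frac1m\sum_Q(Z_Q-\bar Z_Q)(Z_Q'-\bar Z_Q')$$

are unbiased for $U$ and $\Omega$. Changing one observation changes each by at most $2/m$. By Theorem B, both errors are at most $u$, and then

$$\tau\le\hat\tau:=\{2^{ld}\max(\hat\Omega+u,0)/m\}^{1/2}+2(\hat U+u).$$

Choose $(j,l)$ to minimize

$$\min(r_j',r_j'')+C(2^{-jp}\hat\tau+2^{-lp})^{1/p}.$$

Let $\hat r_n$ be the minimum, and let $\mathbb H_n=\mathbb F_n^{(j)}$. Steps 1 and 2 and (11) prove (i).

**4. Size of the radius.** The function $\varphi$ takes values in $[0,1]$ and is $m$-Lipschitz. Since an average minimizes the sum of squared deviations,

$$\Omega\le\frac1m\sum_Q\big|\varphi(F(Q))-\varphi(F^{(j)}(Q))\big|\le\tau.$$

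Also $x-\varphi(x)/m\le x\min(1,nx)$. On the event of Step 3, therefore,

$$\hat\tau\le C\{2^{ld}(\tau+u)/n\}^{1/2}+2\sum_{Q\in\mathcal Q_l}F(Q)\min\{1,nF(Q)\}+4u.\tag{12}$$

Suppose first that $d>2p$ and that $F$ has a density $f$. Fix integers $a,b\ge1$. Take $j=j_n-a$ and $l=j_n+b$, where $j_n=\lfloor d^{-1}\log_2n\rfloor$. The densities of $F^{(j)}$ and $F^{(l)}$ converge to $f$ in $L^1$, so $\tau\to0$. Also $u=o(n^{-p/d})$. By Step 1 and (12), $n^{p/d}\hat r_n^p$ is bounded by a nonrandom sequence whose upper limit is at most

$$C\Big\{2^{-a(d/2-p)}+2^{ap}\int f\min(1,2^{d-bd}f)+2^{-bp}\Big\}.$$

Letting $b\to\infty$ and then $a\to\infty$ proves (ii) in this case.

Now let $f$ be positive and Hölder of order $\alpha\le1$ on $K$. Put $\eta=\alpha/(6d)$, and choose $j,l$ with $2^{jd}\asymp n^{1-\eta}$ and $2^{ld}\asymp n^{1+\eta}$. By Theorem C, the conditions of Step 2 hold for large $n$, and

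$$r_j''=O\big((\log n)^3\,n^{-1/d-\eta(1/2-1/d)}\big)=o(n^{-1/d}).$$

Moreover, $\tau=O(n^{-\alpha/(2d)})$ and $n\max_QF(Q)=O(n^{-\eta})$. So (12) gives $\hat\tau=O(n^{-\eta})$. Since $p<d$, we have $2^{-jp}\hat\tau+2^{-lp}=o(n^{-p/d})$. This proves (ii). $\square$

### 5.6 Proof of Lemma 4.2

Let $y_K$ be the projection of $y$ onto $K$, and let $D(y)=\operatorname{dist}(y,K')$. For $x\in K'$,

$$|x-y|^p\ge|x-y_K|^p+D(y)^p-C\,1\{y\notin K\}.$$

Integrating against an optimal coupling proves the first inequality.

For the second, put $b=2\sqrt d$, so that $K'\subset B_b$. Let $z(y)$ be a nearest point to $y$ among the points $\pm4de_k$. Some coordinate of $y$ has absolute value at least $|y|/\sqrt d$, so

$$|y-z(y)|^2\le|y|^2-4b|y|+16d^2.$$

For $|y|\ge8d^2/b$ this is at most $(|y|-b)^2\le D(y)^2$. Hence $|y-z(y)|^p\le D(y)^p+C$ for all $y$.

Match each $y\notin K$ with $z(y)$. This is possible because each of these atoms of $T^+$ has mass $w\ge F(K^c)$, and it costs at most $M_F+Cw$.

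Next take an optimal coupling of $T$ and $F_K$. Since $F|_K\le F_K$, it has a submeasure with second marginal $F|_K$. Use this submeasure multiplied by $1-2dw$, at a cost of at most $\mathcal T(T,F_K)$.

The unmatched mass is at most $2dw$ on each side and lies in a fixed ball. Matching it arbitrarily costs at most $Cw$. $\square$

## 6 Appendix

The following known results are used.

**Theorem A** [Fournier and Guillin, 2015; Weed and Bach, 2019]: For distributions $\mu,\nu$ on $K$, with $\|\cdot\|_i$ as in Section 5.5, $\mathcal T(\mu,\nu)\le C\sum_{i\ge1}2^{-ip}\|\mu-\nu\|_i$.

**Theorem B** [McDiarmid, 1989]: Let $Y$ be a function of $n$ independent variables that changes by at most $b/n$ when one of them is changed. Then $P(|Y-EY|\ge u)\le2\exp(-2nu^2/b^2)$.

**Theorem C** [Consequence of Bernstein's inequality]: For a Borel set $Q$ and $t>0$, with probability at least $1-2e^{-t}$,
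$$|\mathbb F_n(Q)-F(Q)|\le C\big\{(t\min\{F(Q),\mathbb F_n(Q)\}/n)^{1/2}+t/n\big\}.$$

**Theorem D** [Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1]: Let $(\mu_\theta)_{0\le\theta\le1}$ be a weakly continuous curve in $\mathcal P_p$ that solves $\partial_\theta\mu_\theta+\operatorname{div}(v_\theta\mu_\theta)=0$ in the sense of distributions. Then $W_p(\mu_0,\mu_1)\le\int_0^1\|v_\theta\|_{L^p(\mu_\theta)}\,d\theta$.

**Theorem E** [Goldman and Trevisan, 2021]: If $d\ge3$ and $F$ is uniform on $K$, then $\mathcal R(\mathbb F_n,F)\le Cn^{-p/d}$.

**Theorem F** [Consequences of the vector inequalities in Lindqvist, 2019]: Let $J(a)=p|a|^{p-2}a$ be the gradient of $|a|^p$. For $a\ne b$,
$$c\,\frac{|a-b|^p}{|a|+|b|}\le|J(a)-J(b)|\le C|a-b|^{q-1}(|a|+|b|)^{p-q}.$$
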